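\documentclass{article}
\usepackage{amsmath,amssymb}
\def\nec{\Box}
\def\Next{\bigcirc}
\def\F{\mathcal{F}}
\def\qed{~\hfill$\boxtimes$}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1}.}{\qed\par\medskip}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{When Collapsing Time Is Exact:\\ Classifying Positive Temporal Logic Programs by Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aguado et al.\ ground a temporal logic program by relaxing it to a positive program and then merging all time points from $2$ on. In this note we study when such a collapse loses nothing. We work with positive splittable programs over databases of static facts and group them by \emph{shape}: the rules with arguments and static atoms erased, together with the set of inertial predicates. We place the collapse in a hierarchy of non-temporal programs that fold time periodically and track $m$ atoms at once. For every shape, we determine the least $m$, if any, that finds exactly the reachable atoms of all programs of that shape. Then, we prove that shapes fall into four decidable classes. In the first, some folding is exact. In the second, no folding is exact for all programs of the shape, but a polynomial time horizon suffices. In the third and the fourth, reachability for the hardest programs of the shape is NP-complete and PSPACE-complete, respectively, in data complexity. For those programs we show, without complexity assumptions, that every sound estimate by positive programs of polynomial size can be too large by an almost linear factor. Finally, we exhibit a program of the second class whose reachable atoms no Datalog program computes.
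\end{abstract}

\section{Introduction}

Before instantiating a rule, a grounder needs to know which atoms may become true. For temporal logic programs, whose models are infinite sequences of states, Aguado et al.~\cite{ACDPV17} obtain this information in two steps. First, they relax a splittable program $\Pi$ to a positive program $\Pi^\wedge$, whose least model contains every temporal stable model of $\Pi$. Second, they identify all time points from $2$ on. The result, $\Gamma_\Pi$, is essentially a Datalog program, so an ordinary grounder can evaluate it. The second step forgets whether two atoms are ever true \emph{at the same time}. The recent system {\tt metasp}~\cite{HNRS26} likewise instantiates rules without this information. It is therefore natural to ask when the second step is exact, whether it can be repaired when it is not, and what exactness costs when no repair works.

The closest results come from temporal deductive databases. Query answering is PSPACE-complete in data complexity~\cite{CI88}. Chomicki~\cite{Cho90} showed that it is tractable when periods are polynomially bounded, and identified two cases: inflationary rules, and rules whose period does not depend on the data. Artale et al.~\cite{AGRZ25} proved NL-completeness for linear programs, in a richer language, and studied how to decide the complexity of a given linear monadic query. These are sufficient conditions for tractability. We know of no result that locates its boundary for non-linear rules, or that says when time can be collapsed.

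In this note we answer the three questions for every \emph{shape} of positive programs over static databases. Upper bounds hold for all programs of a shape, and lower bounds for one fixed program of that shape with unary fluents. Some such abstraction is unavoidable, since exactness for an individual program is undecidable\footnote{Take two Datalog programs with disjoint derived predicates and outputs $g_1,g_2$, and put their rules under $\nec$. Add $\top\to p$, $\nec(p\to\Next q)$, $\nec(q\to\Next p)$, $\nec(p\wedge q\wedge g_1(\bar x)\to g(\bar x))$ and $\nec(g_2(\bar x)\to g(\bar x))$. The collapse is exact iff $g_1$ is contained in $g_2$ on all databases, which is undecidable~\cite{Shm93}.}. We extend the collapse to a hierarchy of \emph{foldings} and compute the level that each shape needs (Theorem~\ref{th:fold}). In our setting, the inflationary, uniformly periodic and linear programs all lie on level $1$, whereas every finite level is needed by some shape. The remaining shapes are tractable, NP-complete or PSPACE-complete according to the cycles of a finite graph (Theorem~\ref{th:compl}). Theorems~\ref{th:est} and~\ref{th:datalog} give unconditional limits on grounding by positive programs.

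Several tools are borrowed. Tracking sets of $m$ atoms is the idea behind the $h^m$ heuristics in planning~\cite{HG00}. Coding assignments by the residues of a time point goes back to~\cite{SM73}. Our PSPACE-hardness proof follows G\"oller and Lohrey~\cite{GL10} in combining residues with the serialisation of PSPACE~\cite{Bar89,CF91}. Monotone circuit bounds were first applied to Datalog in~\cite{ACY95}, and Theorem~\ref{th:datalog} also relies on regular cost functions~\cite{CL10}.

\section{A motivating example}\label{sec:motiv}

\begin{example}
A town has several traffic lights, each running through its own sequence of phases. A road can be used only while a given phase is green.\qed
\end{example}

The predicates $Init$, $Succ$, $Cross$, $Start$ and $Road$ below are static. The lights are described by:
\begin{eqnarray}
Init(z) & \to & Green(z) \label{e:init}\\
\nec(\ Green(z)\wedge Succ(z,z') & \to & \Next Green(z')\ ) \label{e:succ}
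\end{eqnarray}
and we will combine them with some of the following rules:
\begin{eqnarray}
\nec(\ Green(z)\wedge Green(z')\wedge Cross(z,z') & \to & Clash(z,z')\ ) \label{e:clash}\\
\nec(\ Start(x) & \to & At(x)\ ) \label{e:start}\\
\nec(\ At(x)\wedge Green(z)\wedge Road(x,z,y) & \to & At(y)\ ) \label{e:now}\\
\nec(\ At(x)\wedge Green(z)\wedge Road(x,z,y) & \to & \Next At(y)\ ) \label{e:next}\\
\nec(\ At(x) & \to & \Next At(x)\ ) \label{e:wait}
\end{eqnarray}

Let $\Pi_1$ consist of \eqref{e:init}--\eqref{e:clash}, and take a light that alternates between two crossing phases. The collapse puts both phases in one state and reports a clash that never happens. Keeping even and odd times apart repairs this instance, but fails for a light with three phases. We will see that recording which \emph{pairs} of atoms hold together repairs all instances.

Three further programs contain \eqref{e:init}, \eqref{e:succ} and \eqref{e:start}. Program $\Pi_2$ adds \eqref{e:now} and \eqref{e:wait}, so a car may wait at a red light. Program $\Pi_3$ adds only \eqref{e:now}, so its whole route must be green at once. Program $\Pi_4$ adds only \eqref{e:next}, so the car takes one road per step and never stops. Deciding whether a place can be reached turns out to be tractable for $\Pi_2$, NP-complete for $\Pi_3$ and PSPACE-complete for $\Pi_4$. Our classification says that these four programs illustrate all the possible cases.

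\section{Folding time}\label{sec:fold}

We only need the programs produced by the relaxation of~\cite{ACDPV17}. So, a \emph{program} is a finite set of function-free rules of the forms
\begin{eqnarray}
B & \to & a \label{r:0}\\
B\wedge\Next B' & \to & \Next a \label{r:1}\\
\nec(\ B\wedge\Next B' & \to & \Next a\ ) \label{r:d}
\end{eqnarray}
where $a$ is an atom, $B$ and $B'$ are possibly empty conjunctions of atoms, and every variable occurs in the body. Rules \eqref{r:0} and \eqref{r:1} are \emph{initial}, and rules \eqref{r:d} are \emph{dynamic}. We write $\nec(B\to a)$ for the two rules $B\to a$ and $\nec(\Next B\to\Next a)$. Predicates are \emph{static} or \emph{fluent}. Static predicates never occur in heads, and a finite \emph{database} $D$ gives their extension at all times.

A \emph{fact} is a pair $(a,t)$ of a ground fluent atom and a time $t\ge0$. The \emph{expanded program} is the positive program over facts obtained by instantiating the variables and evaluating the static atoms in $D$. In it, a rule \eqref{r:0} has its head at time $0$, a rule \eqref{r:1} has it at time $1$, and a dynamic rule has one copy for each head time $t\ge1$. The fluent body atoms of a rule are its \emph{premises}. A fact is \emph{true} if it has a \emph{derivation}, that is, a finite proof tree in the expanded program. The true facts form the unique temporal stable model~\cite{ACDPV17}. We write $T_t$ for the set of atoms true at time $t$, and call an atom \emph{reachable} if it belongs to some $T_t$.

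A \emph{window} is a set of facts whose times differ by at most $1$. We write $A+k$ for the window $A$ with $k$ added to all times.

\begin{definition}[Folding]
The \emph{folding} of level $m\ge1$, stem $N\ge2$ and period $\pi\ge1$ is the least family $\F$ of windows with at most $m$ facts that contains $\emptyset$ and satisfies:
\begin{itemize}
\item[\rm(F1)] If all times in $A$ are at least $N$, then $A\in\F$ iff $A+\pi\in\F$.
\item[\rm(F2)] Let $B\to f$ be an expanded rule with head time $t$, and let $A$ consist of fewer than $m$ facts with times in $\{t-1,t\}$. If every subset of $A\cup B$ with at most $m$ facts is in $\F$, then $A\cup\{f\}\in\F$.
\end{itemize}
An atom $a$ is \emph{reported} if $\{(a,t)\}\in\F$ for some $t$. The folding is \emph{exact} for a program if, for every database, the reported atoms are the reachable ones.\qed
\end{definition}

For $m=1$, $N=2$ and $\pi=1$ we obtain the least set of facts that is closed under the rules and constant from time $2$ on. This is the least model of $\Gamma_\Pi$. Every folding shares the two properties that make $\Gamma_\Pi$ useful, stated as (a) and (b) below.

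\begin{proposition}\label{prop:fold}
\begin{itemize}
\item[\rm(a)] Every window of at most $m$ true facts is in $\F$. In particular, reachable atoms are reported.
\item[\rm(b)] The reported atoms are computed from $D$ by a Datalog program that depends only on the given program and on $m,N,\pi$.
\item[\rm(c)] If $T_t\subseteq T_{t+\pi}$ for all $t\ge N-1$ and all databases, then the folding of level $1$, stem $N$ and period $\pi$ is exact.
\end{itemize}
\end{proposition}

Part (c) covers inflationary programs, such as the relaxed car scenario of~\cite{ACDPV17}, and programs whose stem and period do not depend on the data.

\section{Shapes and exact folding}\label{sec:shape}

\begin{definition}[Shape]
A \emph{shape} is a pair $S=(R,I)$, where $R$ is a propositional program and $I$ is a set of \emph{inertial} predicates. A program \emph{has shape} $S$ if it contains the inertia rule $\nec(p(\bar x)\to\Next p(\bar x))$, with $\bar x$ distinct variables, for each $p\in I$, and each of its other rules becomes a rule of $R$ when static atoms and arguments are erased. Repeated premises are kept. We call these other rules, and the rules of $R$, \emph{proper}.\qed
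\end{definition}

Each shape has a \emph{universal program} $\Pi_S$ with unary fluents. Given a rule $r\in R$ with $k$ premises, we give its head and premises distinct variables $x_0,\dots,x_k$ and add a static body atom $E_r(x_0,\dots,x_k)$. We also add the inertia rules. A database for $\Pi_S$ is just an arbitrary finite set of ground proper rules of shape $S$ over unary atoms.

Now regard $S$ itself, with its inertia rules, as a propositional program. A pair $(p,t)$ is \emph{live} if it is true in this program, and an expanded rule is live if all its premises are. The \emph{volatile} pairs form the least set containing every $(p,t)$ with $p\notin I$ that is the head of a live rule which is initial or has a volatile premise. A fact is live or volatile if the pair obtained by erasing its arguments is. True facts are live, and we will see that a true fact that is not volatile stays true forever.

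For $t\ge1$, the live and volatile pairs at time $t$ determine those at time $t+1$. Hence we can compute $N_0\ge2$ and $\pi\ge1$ such that both sets have period $\pi$ from time $N_0-1$ on. We fix such numbers.

\begin{definition}[Phase graph]
The vertices of the \emph{phase graph} $G$ of $S$ are the pairs $(p,t\bmod\pi)$ with $(p,t)$ live and $t\ge N_0-1$. Facts with predicate $p$ and such a time $t$ \emph{lie over} this vertex, and the vertex is volatile if $(p,t)$ is. Each live rule with head time at least $N_0$, taken modulo $\pi$, gives an edge from each of its premises to its head. The \emph{delay} of the edge is the difference of their times, $0$ or $1$. The edge is a \emph{join} if another premise of the rule is volatile.\qed
\end{definition}

We write $|G|$ for the number of vertices. A \emph{join cycle} is a closed walk, not necessarily simple, that contains a join. It is \emph{free} if it visits no inertial predicate. Every shape is in exactly one of the following classes, and we can decide which:
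\begin{itemize}
\item[I.] There is no join cycle.
\item[II.] There is a join cycle, but none is free.
\item[III.] There is a free join cycle, and all free join cycles have total delay $0$.
\item[IV.] There is a free join cycle of positive total delay.
\end{itemize}
The shapes of $\Pi_1,\dots,\Pi_4$ are in classes I to IV, respectively, where $At$ is inertial for $\Pi_2$.

To find the level of folding that a shape needs, we count how many atoms can constrain each other's times. A vertex is \emph{slow} if it can be reached from a closed walk that contains a proper edge of delay $1$. An \emph{unfolding} is a finite tree labelled with vertices of $G$. Each node is either an \emph{open} leaf or is \emph{expanded} by one of the rules used to define $G$, with its label as head and one child per premise. Cutting the tree just above every non-volatile node divides it into \emph{groups}. We write $x\succeq y$ if the group of $x$ is the group of $y$ or an ancestor of it. Informally, the nodes in one group must keep their relative times, while lower groups may happen earlier.

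\begin{definition}
A \emph{chain} is a set of open nodes of an unfolding that have slow labels and are pairwise comparable under $\succeq$. The \emph{level} $h(S)$ is the supremum of $1$ and the sizes of all chains.\qed
\end{definition}

\begin{theorem}[Exact folding]\label{th:fold}
Let $S$ be a shape and $m\ge1$.
\begin{itemize}
\item[\rm(i)] If $m\ge h(S)$, the folding of level $m$, stem $N_0+|G|+3$ and period $\pi$ is exact for every program of shape $S$.
\item[\rm(ii)] If $m<h(S)$, no folding of level $m$, whatever its stem and period, is exact for $\Pi_S$.
\item[\rm(iii)] $h(S)$ is finite iff $S$ is in class I, and it can be computed from $S$.
\end{itemize}
\end{theorem}

Thus a collapse that tracks single atoms can be made exact precisely when $h(S)=1$. This holds if no rule has two premises. It also holds if no vertex is volatile, since distinct open nodes are then incomparable. The shape of $\Pi_1$ has level $2$, and using $k$ atoms $Green$ in \eqref{e:clash} gives level $k$. So the hierarchy is strict.

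\section{The cost of exactness}\label{sec:cost}

The \emph{reachability problem} of a fixed program asks, given a database and an atom, whether the atom is reachable. It is always in PSPACE~\cite{CI88}.

\begin{theorem}[Complexity]\label{th:compl}
Let $S$ be a shape.
\begin{itemize}
\item[\rm(i)] If $S$ is in class I or II, then for each program of shape $S$ every reachable atom is true at some time polynomial in the size of the database. So reachability is in P.
\item[\rm(ii)] If $S$ is in class III, reachability is in NP for every program of shape $S$, and NP-complete for $\Pi_S$.
\item[\rm(iii)] If $S$ is in class IV, reachability is PSPACE-complete for $\Pi_S$.
\end{itemize}
\end{theorem}

Note that the shape of $\Pi_4$ is already in class IV, although each of its rules has at most one recursive premise.

A grounder may be content with an upper estimate, and it may use constructions other than folding. An \emph{estimator} for a program is a family $(Q_n)$ of ground, positive, normal, non-temporal programs of size polynomial in $n$ with the following property. For every database $D$ with constants among $1,\dots,n$, the least model of $Q_n\cup D$ contains an atom $Rep(a)$ for every reachable $a$. The estimator \emph{reports} $a$ whenever $Rep(a)$ is in that model. No uniformity in $n$ is required.

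\begin{theorem}[Estimation]\label{th:est}
If $S$ is in class I or II, every program of shape $S$ has an estimator that reports only reachable atoms. If $S$ is in class III or IV, then for every estimator for $\Pi_S$ and every $\varepsilon>0$ there are infinitely many $n$ for which some database over $1,\dots,n$ has at most $n^\varepsilon$ reachable atoms and at least $n^{1-\varepsilon}$ reported ones.
\end{theorem}

As $\Pi_S$ has only $O(n)$ ground fluent atoms, this is almost as bad as reporting all of them.

In class II, the exact estimator unrolls time up to a bound that grows with the data. The last theorem shows that, at least for the waiting car, one cannot use a fixed Datalog program instead.

\begin{theorem}\label{th:datalog}
No Datalog program without constants or built-in predicates computes, for every database, the set of all $x$ such that $At(x)$ is reachable in $\Pi_2$.
\end{theorem}

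Polynomial-time queries that are closed under homomorphisms but lie outside Datalog were constructed by Dawar and Kreutzer~\cite{DK08}. Theorem~\ref{th:datalog} shows that one arises from ordinary inertia.

\section{Conclusions}

We have determined which shapes of positive temporal programs admit an exact collapse of time, how many atoms it must track, and the data complexity of reachability for all other shapes. What matters is whether recursion passes through a rule with a further volatile premise and, if so, whether it also passes through inertia or through a step of time. All of this can be checked before any data are given.

Exactness here refers to the positive relaxation. We have not studied what is lost in passing from $\Pi$ to $\Pi^\wedge$, and a particular program can be easier than its shape. We also leave open whether Theorem~\ref{th:datalog} extends to all shapes of class II. Our proof uses the fact that rule \eqref{e:now} takes no time, and does not cover the variant of $\Pi_2$ with \eqref{e:next} in its place.

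\section*{Appendix. Proofs}

\begin{proofof}{Proposition~\ref{prop:fold}}
For (a), use induction on the sum of the sizes of smallest derivations of the facts in the window. Choose a latest fact and apply (F2) with the last rule of its smallest derivation.

For (b), an instance of (F2) with head time greater than $N+\pi$ is a shift, in the sense of (F1), of one with head time in $[N+1,N+\pi]$. So it suffices to close the windows with times at most $N+\pi$ under the instances of (F1) and (F2) that mention only such windows. Introduce a predicate for each list of at most $m$ pairs (fluent predicate, time at most $N+\pi$) whose times fit in a window. Its arguments are those of the listed atoms. Conditions (F1) and (F2) become finitely many safe rules. Finitely many more permute a list, duplicate an entry, merge equal entries and collect the reported atoms.

For (c), take the true facts before time $N$, together with the facts $(a,t)$, $t\ge N$, such that $a\in T_{t+k\pi}$ for all large $k$. By the hypothesis, this set is closed under the expanded rules and under (F1). It contains only reachable atoms.
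\end{proofof}

From now on, $N=N_0+|G|+3$, and $b\ge1$ bounds the number of premises of a rule. We will use two observations repeatedly. First, a walk in a graph with $v$ vertices has fewer than $v$ edges that lie on no closed walk, since each of them enters a new strongly connected component. Second, every volatile pair ends a \emph{trail}. This is a sequence of distinct volatile pairs that starts with the head of a live initial rule, each pair being a premise of a live proper rule for the next. A trail that ends at time $N_0+|G|$ or later passes over some vertex at two distinct times in $[N_0,N_0+|G|]$. In particular, volatile vertices are slow.

\begin{lemma}\label{lem:persist}
Let $(a,t)$ be true for a program of shape $S$.
\begin{itemize}
\item[\rm(a)] If $(a,t)$ is not volatile, then $a$ is true at all times from $t$ on.
\item[\rm(b)] If $t\ge N-1$ and $(a,t)$ lies over a vertex that is not slow, then $a$ is true at all times from $N-1$ on.
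\end{itemize}
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:persist}}
For (a), use induction on a derivation. The claim is clear for an inertial predicate. Otherwise the last rule is dynamic and has no volatile premise. Its premises stay true, so it applies at every later time.

For (b), we first prove the following for all $c\ge0$, by induction on derivations. If each branch of a derivation of $(a,t)$ has at most $c$ proper steps of delay $1$, then $t\le c+1$ or $a$ is true from time $c+1$ on. Suppose $t>c+1$, so that the last rule is dynamic. If it is an inertia rule, both alternatives for $(a,t-1)$ give the claim. If it is proper, its premises at time $t$ are true from $c+1$ on. Those at time $t-1$ have bound $c-1$, so they are true from $c$ on. Hence the rule applies from $c+1$ on.

Now take a branch of a derivation of the fact in (b). The steps with head time at least $N_0$ form a walk in $G$ that ends in a vertex which is not slow. None of its proper edges of delay $1$ lies on a closed walk, so there are fewer than $|G|$ of them. The remaining steps have total delay below $N_0$. We conclude by taking $c=N_0+|G|=N-3$.
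\end{proofof}

\begin{proofof}{Theorem~\ref{th:fold}(i)}
All inductions in this proof follow the order in which windows enter $\F$. Each fact in a member of $\F$ has three properties: it is live; it is true if its time is below $N$; and it is true if it lies over a vertex that is not slow. Indeed, (F1) preserves these properties by periodicity and Lemma~\ref{lem:persist}(b). Condition (F2) preserves them because each fact of $A\cup B$ is already in $\F$ as a singleton, and a rule whose head is not slow has no slow premise.

For a fact $f=(a,t)$ with $t\ge N-1$, let
\[
K(f)=\{k\in\mathbb Z \mid t+k\pi\ge\min(t,N)\ \text{and}\ a\in T_{t+k\pi}\}.
\]
We prove the following claim.

\smallskip\noindent
\emph{Let a window in $\F$ have no time below $N-1$. Let $X$ be a chain, and let $\phi$ map each node of $X$ to a fact of the window that lies over its label. Then there are $k_x\in K(\phi(x))$, for $x\in X$, such that $x\succeq y$ implies $k_x\ge k_y$.}
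\smallskip

Applied to one-node unfoldings, the claim and the three properties show that every reported atom is reachable.

The claim is trivial for $\emptyset$. It is preserved by (F1), which changes all $k_x$ by the same amount. So let $A\cup\{f\}$ be obtained by (F2) from a rule $B\to f$ with head time $t$. If $t<N$, all its facts are true and we take $k_x=0$.

Let $t\ge N$. The rule is then dynamic and live. Expand every node of $\phi^{-1}(f)$ by it. This does not change $\succeq$ on the old nodes. Let $X'$ consist of the other nodes of $X$ and the new children with slow labels, and extend $\phi$ by mapping these children to the corresponding premises in $B$.

For each $z\in X'$, the set $X_z=\{y\in X'\mid y\succeq z\}$ is a chain. Its image is a subset of $A\cup B$ with at most $h(S)\le m$ facts, which entered $\F$ earlier. The induction hypothesis gives numbers $k^z_y$ for $y\in X_z$. For $y\in X'$, put
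\[
k_y=\max\{k^z_y\mid z\in X',\ y\succeq z\}\in K(\phi(y)).
\]
These numbers respect $\succeq$: if $y\succeq y'$ and $k_{y'}=k^z_{y'}$, then $k_y\ge k^z_y\ge k^z_{y'}$. They are all at least $k_0=\lceil(N-t)/\pi\rceil$. For $x\in X$, put
\[
k_x=\max\bigl(\{k_0\}\cup\{k_z\mid z\in X',\ x\succeq z\}\bigr).
\]
This agrees with the previous definition on $X\cap X'$, and it respects $\succeq$.

It remains to show $k_x\in K(f)$ when $\phi(x)=f$. We check that each premise, shifted by $k_x\pi$, is true. A volatile child $z$ is in the group of $x$, so $k_z=k_x$. A slow child $z$ that is not volatile has $k_z\le k_x$, and Lemma~\ref{lem:persist}(a) applies. Any other premise is true at all times from $N-1$ on, by Lemma~\ref{lem:persist}(b). Hence the rule applies at time $t+k_x\pi\ge N$.
\end{proofof}

For the lower bounds, we describe a database for $\Pi_S$ by listing ground proper rules. We always include a copy of $R$ in which every argument is a constant $*$, and no other proper rule has $*$ in its head. So $p(*)$ is true at $t$ iff $(p,t)$ is live. To \emph{copy} a path or tree of live rules, we give each of its nodes an atom with a fresh constant and use $*$-atoms for all remaining premises. As an exception, the head and the premise of an inertia rule share their atom.

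Let $t_0=N_0+|G|$ and $\ell=\pi\cdot|G|!$.

\begin{lemma}[Signals]\label{lem:signal}
Let $(p,i)$ be a volatile vertex, $F$ a finite set of times $t\ge t_0$ with $t\equiv i\pmod\pi$, and $P\ge0$ a multiple of $\ell$. In time polynomial in $P+\max F$ we can construct rules that make a fresh $p$-atom true exactly at the times in $F+P\mathbb N$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:signal}}
For each $t\in F$, copy a trail that ends in $(p,t)$, including its initial rule. It has length $O(t)$. Each new atom has one rule and is not inertial, so it is true exactly once, at its time in the trail.

If $P>0$, choose times $s<s'$ in $[N_0,t_0]$ at which the trail is over the same vertex. The part between them is a closed walk whose delay $s'-s$ divides $P$. Attach a copy of $P/(s'-s)$ turns of this walk, from the chosen atom at time $s$ back to itself. This atom is now true exactly at $s+P\mathbb N$. By periodicity of the $*$-atoms, the last atom of the trail is true exactly at $t+P\mathbb N$.

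The last atoms occur in no body. Identify them for all $t\in F$.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:fold}(ii)}
Let the folding $\F$ have stem $N'$ and period $\pi'$. Take a chain $x_m\succeq\dots\succeq x_0$ of $m+1$ distinct nodes. An open non-volatile node is a group by itself with no group below it, so only $x_0$ can be non-volatile.

We may assume that all $x_i$ have the same total delay from the root. Indeed, a volatile vertex ends walks of volatile vertices of every delay, and a slow vertex ends walks of slow vertices of every delay. Expanding the $x_i$ along such walks keeps a chain. Now keep only the $x_i$ and their proper ancestors, which we call \emph{inner} nodes, and let $J$ be the number of nodes kept. Give the nodes times that agree with their labels and delays, so that all $x_i$ have one time $s>\max(N',t_0)$.

Copy this tree, choosing the atoms of the $x_i$ as follows. If $x_0$ is not volatile, take a walk to its label with more than $s+J$ proper edges of delay $1$, and copy it starting from a $*$-atom. Its last atom is false up to time $s+J$. It is true at some time over the label of $x_0$, and then forever by Lemma~\ref{lem:persist}(a). Use it for $x_0$. Let $Z>J$ be a multiple of $\pi\pi'$ such that this atom, if present, is true from $s+Z$ on. For each volatile $x_i$, use a signal that is true exactly at the times
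\[
s+jZ\qquad(0\le j\le m,\ j\ne i).
\]

\emph{The root atom is reported.} Each node, with its atom and time, is a fact. Give the $x_i$ weight $0$, a true $*$-fact the size of its smallest derivation, and an inner node $1$ plus the weights of its premises. We show, by induction on total weight, that every window of at most $m$ such facts is in $\F$.

If the window contains an inner node, whose time is at least $s$, then one of its latest facts is not an $x_i$. Apply (F2) to that fact. If it contains only $*$-facts, use Proposition~\ref{prop:fold}(a). In the remaining case its times are at least $s-1$, and it omits some $x_i$. Its shift by $iZ$ is then true, so Proposition~\ref{prop:fold}(a) and (F1) apply.

\emph{The root atom is not reachable.} Suppose otherwise. From the root down, we choose integers $\sigma(x)$ such that the atom of $x$ is true at the time of $x$ plus $\sigma(x)$. If $x$ is expanded by inertia, its child gets $\sigma(x)+1$. If $x$ is expanded by a proper rule, this is the only proper rule for its atom. So all its children can be given one common value, which equals $\sigma(x)$ if $x$ is not inertial and is at most $\sigma(x)$ otherwise.

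Let $y$ be the top node of the group of $x_{i+1}$. All children of $y$ have value $\sigma(x_{i+1})$, because the nodes between $y$ and $x_{i+1}$ are volatile. As $x_i$ is a proper descendant of $y$, we get $\sigma(x_i)\le\sigma(x_{i+1})+J$. Now $\sigma(x_0)>J$, so $\sigma(x_1)>0$. Since $\sigma(x_1)$ is a multiple of $Z$ other than $Z$, it is at least $2Z$. Repeating the argument gives $\sigma(x_i)\ge(i+1)Z$ for $1\le i\le m$. For $i=m$ this is impossible.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:fold}(iii)}
If there is a join cycle, unfold $w$ turns of it and leave all other premises open. Each turn gives an open volatile node in the group of a node on the main path. These nodes form a chain, so $h(S)\ge w$ for every $w$.

In class I, take a chain and the subtree formed by the paths from the root to its nodes. Consider one such path. At most one non-volatile node of the subtree is a child of a node on the path without being on the path, since two would lead to incomparable chain nodes. So at all branching nodes but one, the path uses a join. It has fewer than $|G|$ joins, and hence at most $|G|$ branching nodes. Thus $h(S)\le b^{|G|}$.

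For each $w$, the unfoldings with a chain of size $w$ form an effectively regular tree language. Testing these languages for emptiness computes $h(S)$.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:compl}, upper bounds}
Let $M$ be the number of ground fluent atoms, which is polynomial in the size of the database. Call a true fact $(a,t)$ with $t\ge N_0$ \emph{new} if $a$ is false at all earlier times $s\ge N_0$ with $s\equiv t\pmod\pi$. There are at most $M\pi$ new facts. Each reachable atom is true before $N_0$ or has a new fact.

\emph{Classes I and II.} Let $\theta<t$ be consecutive members of the set formed by $N_0$ and the times of new facts. Put $w=b^{|G|}$. We show $t-\theta\le\pi(M+1)^w$, which gives the horizon $N_0+M\pi^2(M+1)^w$.

Take a smallest derivation among those of the new facts at time $t$. Apart from its root, none of its nodes later than $\theta$ is new. So the atom of each such node was true at a time in $[N_0,\theta]$ with the same residue. If the node is not volatile, its atom is true from $\theta$ on, by Lemma~\ref{lem:persist}(a).

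Let the \emph{trunk} consist of the root and the nodes joined to it by a path of volatile nodes. For $\theta\le s<t$, let $C_s$ be the set of atoms of trunk nodes at time $s$ whose parents are at time $s+1$. Consider the subtree formed by the paths from the root to these nodes. At every branching node, each of these paths through it uses a join. There is no free join cycle, so a walk of volatile vertices has fewer than $|G|$ joins. Allowing for the root, each path has at most $|G|$ branching nodes, and $|C_s|\le w$.

If $t-\theta>\pi(M+1)^w$, then $C_s=C_{s'}$ for some $s<s'$ with $s\equiv s'\pmod\pi$. Move the trunk nodes later than $s'$ back by $s'-s$. Their rules are dynamic. Each premise that is not itself one of these nodes is either an atom of $C_s$ at time $s$ or an atom that is true from $\theta$ on. So the root atom is true at $t-(s'-s)$, and the root is not new, a contradiction.

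\emph{Class III.} For $t\ge1$, the set $T_t$ determines $T_{t+1}$. So new facts have times at most $N_0+\pi2^M$, which we write in binary. Given a list of non-volatile facts, call $(a,s)$ \emph{known} if it is true and $s<N_0$, or if the list contains some $(a,s')$ with $s'\le s$. If the listed facts are true, so are the known facts. Call a fact \emph{supported} if it has a proof tree from known facts in which every node is a known leaf, or the root, or volatile with time at least $N_0$.

List the non-volatile new facts by time, breaking ties by the size of a smallest derivation. Cutting such a derivation at the non-volatile nodes other than the root, and at nodes before $N_0$, shows that each listed fact is supported by the preceding part of the list. Likewise, every true fact is supported by the whole list. The algorithm guesses a list of at most $M\pi$ non-volatile facts and a time for the queried atom, and verifies them in order. It therefore suffices to give an NP procedure that accepts all supported facts, and only consequences of known facts.

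After guessing the last rule, we need only treat volatile facts at times from $N_0$ on. We use induction along the strongly connected components of the subgraph of volatile vertices. In class III, each component contains no edge of delay $1$ or contains no join.

In the first case, the inner nodes over the component all have the same time. Guess a sequence of at most $M$ rule applications at that time. Each premise must be known, be an earlier head, or be verified recursively in an earlier component.

In the second case, the inner nodes over the component form a path that starts at some fact $f_0$ and ends at the root. All other premises of the rules after $f_0$ are non-volatile, hence known. Guess $f_0$ and its rule, whose premises are known or are verified in earlier components. To check the path, let $U_s$ be the Boolean matrix whose entry $(a,a')$ says that $(a',s)$ follows from $(a,s-1)$ by a path of rules whose other premises are known. This matrix depends only on the atoms known at $s-1$ and $s$. So the times $s>N_0$ split into $O(M)$ intervals on which $U_s$ is constant. The steps at the time of $f_0$ are checked directly, and the rest by multiplying the $U_s$ with repeated squaring.

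The recursion has depth at most $|G|$ and polynomial branching, so it runs in nondeterministic polynomial time.
\end{proofof}

A \emph{guarded graph} is a directed multigraph with a source node in which each arc has a modulus $\mu$, written in unary, and a set of residues. The arc is \emph{open at round} $r\ge0$ if $r\bmod\mu$ is in this set. A node is \emph{instantly accessible} if some path from the source to it has all its arcs open at one round. It is \emph{stepwise accessible} if some walk from the source to it has its successive arcs open at rounds $0,1,2,\dots$

\begin{lemma}\label{lem:guard}
Let $S$ be in class III (resp.\ IV). From a guarded graph we can construct in polynomial time a database for $\Pi_S$, with an atom $a_v$ for each node $v$, such that $a_v$ is reachable iff $v$ is instantly (resp.\ stepwise) accessible. The database consists of a fixed part and one part for each arc.
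\end{lemma}

\begin{proofof}{Lemma~\ref{lem:guard}}
Take a free join cycle, of positive delay in class IV. The head of the join is volatile, and hence so are all vertices of the cycle. Let $W$ consist of $\ell$ turns of it, and let $d$ be the delay of $W$. Put $\lambda=\ell$ if $d=0$ and $\lambda=d$ otherwise. Fix a time $t_1>t_0$ with the residue of the first vertex of $W$. Round $r$ is represented by time $t_1+r\lambda$.

The $a_v$ are fresh atoms with the predicate of this vertex. The atom of the source is a signal that is true at all rounds if $d=0$, and at round $0$ only if $d>0$. For an arc from $u$ to $v$, add a copy of $W$ from $a_u$ to $a_v$. Choose a join in $W$ and another, volatile, premise of its rule. This premise is read at a fixed offset $e\ge-1$ from the start of $W$. Unless the arc is always open, replace its $*$-atom by a signal that is true exactly at the times $t_1+e+r\lambda$ with the arc open at $r$. Lemma~\ref{lem:signal} provides this signal, with $P=\mu\lambda$.

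None of the new atoms is inertial, so the $a_v$ are true only at times that represent rounds. The copy of $W$ derives $a_v$ from $a_u$ at round $r$ iff the arc is open at $r$. It does so at round $r$ if $d=0$, and at round $r+1$ if $d>0$.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:compl}, lower bounds}
\emph{Class III.} Given a graph $Y$ on $\{0,\dots,\nu-1\}$ and $3\le k\le\nu$, choose distinct primes $\mu_1,\dots,\mu_k\ge\nu$ of polynomial size. Take nodes $0,\dots,\binom k2$, with source $0$, and number the pairs $i<i'$ from $0$. For the $j$-th pair and each ordered pair $(u,u')$ of adjacent vertices of $Y$, add an arc from $j$ to $j+1$ that is open iff
\begin{equation}\label{eq:clique}
r\equiv u\pmod{\mu_i}\quad\text{and}\quad r\equiv u'\pmod{\mu_{i'}}.
\end{equation}
By the Chinese remainder theorem, the last node is instantly accessible iff $Y$ has a $k$-clique. Lemma~\ref{lem:guard} gives NP-hardness.

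\emph{Class IV.} Given a CNF $\varphi$ with $q$ variables, consider the complete binary tree of NAND gates whose leaf $u\in\{0,1\}^q$ has value $\varphi(u)$. Evaluating its root is PSPACE-hard, because two levels of NAND express $\exists\forall$.

Following~\cite{Bar89}, fix for each $5$-cycle $\gamma\in S_5$ two $5$-cycles $\alpha,\beta$ with $\alpha\beta\alpha^{-1}\beta^{-1}=\gamma^{-1}$. For a leaf $u$, let the word $w(u,\gamma)$ be the letter $\gamma$ if $\varphi(u)$ holds, and the letter $1$ otherwise. For an inner node, let
\[
w(u,\gamma)=w(u0,\alpha)\ w(u1,\beta)\ w(u0,\alpha^{-1})\ w(u1,\beta^{-1})\ \gamma.
\]
By induction, the product of $w(u,\gamma)$ is $\gamma$ if $u$ evaluates to true, and $1$ otherwise. Fix a $5$-cycle $\gamma_0$ for the root.

Let $5=\mu_1<\dots<\mu_q$ be consecutive primes and $P_j=\mu_1\cdots\mu_j$. A number $r<P_q$ has digits $d_j=\lfloor r/P_{j-1}\rfloor\bmod\mu_j$. Define $g_r\in S_5$ by starting at the root word and reading $d_q,d_{q-1},\dots$ A digit from $0$ to $3$ selects one of the four subwords, and if a leaf is reached, $g_r$ is its letter. At the first digit above $3$ we stop. Then $g_r$ is the last letter of the current word if this digit is $4$ and all lower digits are $0$, and $g_r=1$ otherwise. Thus $g_0g_1\cdots g_{P_q-1}$ is the root word padded with identities.

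The digits can be computed from the residues $r\bmod\mu_i$ in space $O(\log q)$, by approximating fractions as in~\cite{DMS94}. Put $\xi_j=(r\bmod P_j)/P_j$. Then $\xi_0=0$ and $\mu_j\xi_j=d_j+\xi_{j-1}$. Precompute integers $0\le c_{ij}<\mu_i$ with $1/P_j\equiv\sum_{i\le j}c_{ij}/\mu_i\pmod1$, so that
\[
\xi_j\equiv\sum_{i\le j}\frac{c_{ij}r\bmod\mu_i}{\mu_i}\pmod1.
\]
Truncating each summand to a multiple of $1/(5q\mu_q)$ gives $\mu_j\xi_j$ modulo $\mu_j$ with error below $1/5$. For $j\ge2$, the number $\xi_{j-1}$ is within $1/5$ of $d_{j-1}/\mu_{j-1}$. So rounding recovers $d_1,d_2,\dots$ in turn.

Recomputing digits when needed, a deterministic machine with logarithmic work space can therefore query the residues of $r$, compute $g_r$ and test whether $r=P_q-1$. Using a step counter, we make it run for a fixed polynomial number $L$ of steps.

Build a guarded graph whose nodes are pairs of a configuration and an element of $S_5$, together with a target. The source is the initial configuration paired with $1$. Rounds $rL,\dots,rL+L-1$ simulate the run on $r$. Each answer to a query for $r\bmod\mu_i$ is an arc with modulus $L\mu_i$. The last step multiplies the stored element by $g_r$ and restarts the machine, unless $r=P_q-1$. In that case it leads to the target if the product is $\gamma_0$, and nowhere otherwise. The graph has polynomial size, and the target is stepwise accessible iff the root evaluates to true. Apply Lemma~\ref{lem:guard}.
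\end{proofof}

The last two proofs use the theorem of Razborov and Alon--Boppana~\cite{Raz85,AB87}: for $k=\lfloor\nu^{1/4}\rfloor$, monotone circuits that detect $k$-cliques in graphs with $\nu$ vertices have size $2^{\Omega(\sqrt k)}$. We fix this $k$.

\begin{proofof}{Theorem~\ref{th:est}}
In classes I and II, expand the program up to the horizon of Theorem~\ref{th:compl}(i), keeping the static atoms in the bodies, and derive $Rep(a)$ from each $(a,t)$.

In class III, use the guarded graph defined by \eqref{eq:clique}. In class IV, add a loop at its source that is always open, and replace $r$ by $r-j$ in the guards of the arcs from $j$ to $j+1$. In both cases Lemma~\ref{lem:guard} gives a database in which the atom of the last node is reachable iff $Y$ has a $k$-clique. Each database fact is always present, or is present iff one particular edge of $Y$ is. Let $K\ge\nu$, polynomial in $\nu$, bound the number of constants used when $Y$ is complete.

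Choose an integer $c>1/\varepsilon$. Add $K^c$ nodes, each entered from the last node by an arc that is always open. The number of constants is now $n=\Theta(K^c)$. If there is a clique, at least $K^c$ atoms are reachable. If there is none, only $O(K)$ are, since the new arcs use no signals.

The statement ``$Q_n$ reports at least $K^c$ atoms'' has a monotone circuit of polynomial size in the edges of $Y$: iterate the immediate consequence operator, and then compute a threshold. The circuit accepts every graph with a $k$-clique. For all large $\nu$ it must therefore accept a graph without one, and the database of this graph is as required.
\end{proofof}

We need the following result of Colcombet and L\"oding~\cite{CL10}. A \emph{cost formula} is a monadic second-order formula that may contain atoms $|X|\le n$ positively. It maps a finite labelled tree to the least $n$ that makes it true, or to $\infty$. For every such function there are nondeterministic top-down tree automata of the two kinds below. Each has finitely many counters, which start at $0$ and may be incremented or reset on a move from a node to a child. (Actions at leaves can be placed on moves to dummy children.)
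\begin{itemize}
\item A \emph{B-automaton}. The function is bounded on a set of trees iff, for some $C$, every tree in the set has an accepting run in which no counter exceeds $C$.
\item An \emph{S-automaton}, which may also \emph{check} a counter when resetting it. The function is unbounded on a set of trees iff, for every $K$, some tree in the set has an accepting run in which all checked values are at least $K$.
\end{itemize}
The game in the next proof is of the kind used in~\cite{CL10} to compare cost functions.

\begin{proofof}{Theorem~\ref{th:datalog}}
Suppose that $Q$ is such a program, with output predicate $Rep$. We construct monotone circuits of polynomial size for $k$-clique.

\emph{A database for each graph.} Given $Y$, put $e=\binom k2$. Take the guarded graph defined by \eqref{eq:clique} and identify node $e$ with node $0$. Represent its arcs by $Road$ facts. Each guard is one residue modulo $\mu_i\mu_{i'}$, which we represent by a position on a $Succ$-cycle of that length with $Init$ at position $0$. Add $Start(0)$, $Road(0,z,goal)$, $Init(z)$ and $Succ(z,z)$, for new constants $z$ and $goal$. Call this database $H_Y$.

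Let $\tau$ be a proof tree of $Rep(goal)$ from $H_Y$ in $Q$. Rename the variables of its rules apart, unify each head with the body atom it proves, and collect the static atoms. This gives a database $E_\tau$ from which $Q$ derives $Rep(o)$, where $o$ is the argument at the root. It also gives a homomorphism $E_\tau\to H_Y$ that sends $o$ to $goal$. Let $f(\tau)$ be the supremum of the lengths of $Succ$-walks in $E_\tau$ through elements sent to $z$. Let $g(\tau)$ be the least number of roads on a route in $E_\tau$ from a $Start$ element to $o$.

Suppose that $Y$ has no $k$-clique. Since $Q$ is correct on $E_\tau$, the atom $At(o)$ is reachable there, along a route whose roads are taken at non-decreasing times. The phase of the last road is sent to $z$, so this road is taken by time $f(\tau)$. The other roads are sent to the cycle of $H_Y$. No $e$ consecutive ones are taken at the same time, since this would give a clique. Hence $g(\tau)\le e\,(f(\tau)+1)$ for every $\tau$.

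Suppose instead that some round $r$ encodes a clique. Given $K$, unroll the cycle of roads into $K$ turns, with $Start$ only at the beginning and the exit to $goal$ only at the end. Replace the loop at $z$ by a $Succ$-path of length $r$ from an $Init$ element to the phase of the exit. In this database $At(goal)$ is true at time $r$, so $Q$ has a proof tree for $Rep(goal)$. Its image in $H_Y$ is a proof tree $\tau$ such that the map $E_\tau\to H_Y$ factors through the unrolled database. Thus $f(\tau)\le r$ and $g(\tau)\ge K$.

So $Y$ has a $k$-clique iff there is a set of proof trees on which $f$ is bounded and $g$ is unbounded.

\emph{An automaton.} Label each node of $\tau$ only with its rule of $Q$ and the set of variables sent to $z$. This alphabet does not depend on $Y$. The elements of $E_\tau$ are the classes of pairs (node, variable) under an equivalence definable in monadic second-order logic. Up to constant factors, $f$ is defined by the cost formula ``over $z$ there is no $Succ$-cycle, and every $Succ$-path uses atoms of at most $n$ nodes''. Likewise, $g$ is defined by ``some route from a $Start$ element to $o$ uses atoms of at most $n$ nodes''.

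Take a B-automaton for $f$ and an S-automaton for $g$. Form their product with the automaton for proof trees, whose states are ground atoms and whose transitions are ground rules of $Q$. The product has a fixed number of counters and size polynomial in $\nu$. Each transition is available iff a certain set of edges of $Y$ is present. We have shown that $Y$ has a $k$-clique iff
\begin{itemize}
\item[$(\ast)$] there is $C$ such that, for every $K$, some finite accepting run keeps the B-counters at most $C$ and checks S-counters only at values at least $K$.
\end{itemize}

\emph{A game.} Eve picks an available transition, and Adam picks a child. Eve loses if she has no transition, and wins if hers has no children. Each S-counter has a flag, which is part of the position and is initially down. Adam may raise it when the counter is incremented, and a reset lowers it. Eve loses if a counter is checked with its flag down. She wins an infinite play iff both of the following hold:
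\begin{itemize}
\item[(a)] every B-counter that is incremented infinitely often is reset infinitely often;
\item[(b)] from some point on, some S-counter keeps its flag down, is never reset, and is incremented infinitely often.
\end{itemize}
One player has a winning strategy with finite memory~\cite{BL69}. We claim that it is Eve iff $(\ast)$ holds.

Suppose that it is Eve, and let $C$ be the number of pairs of a position and a memory state. No B-counter exceeds $C$ in a play of her strategy. Otherwise there would be a cycle that increments it without a reset, and Adam could repeat this cycle to violate (a). Given $K$, let Adam raise a flag exactly when its counter reaches $K$. Then (b) cannot hold, so all these plays are finite. By K\"onig's lemma they form a finite run as in $(\ast)$.

Suppose that it is Adam and that $(\ast)$ holds. Let Eve follow a run for a very large $K$. She can lose only by a check with the flag down. Since its last reset, the checked counter has been incremented at least $K$ times with the flag down. Two of these moments agree in position, in Adam's memory and in the values of all B-counters. Eve can repeat the moves between them forever. The resulting play follows Adam's strategy and satisfies (a) and (b), a contradiction.

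\emph{The circuit.} The winning condition is a fixed $\omega$-regular condition. Taking the product with a deterministic parity automaton for it gives a parity game of polynomial size with a fixed number of priorities. Eve's winning region is a nested fixed point, of fixed depth, of a one-step operator that is monotone in the sets of positions and in the edges of $Y$. Unrolling each fixed point as many times as there are positions gives a monotone circuit of polynomial size for $k$-clique, which is impossible.
\end{proofof}

\end{document}
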